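\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\numberwithin{equation}{section}

\begin{document}

\title{Estimation of Expected Shortfall Treatment Effects When the Instrumental
Variable Rank Condition Fails at Isolated Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With an endogenous treatment, expected shortfall effects have been studied for
compliers. The effect on the whole population is an integral of the coefficient
curve of the instrumental variable quantile model, which assumes rank similarity.
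Estimation theory for that model requires a Jacobian matrix of full rank at every
quantile level. This can fail when there are defiers or more than two treatments.
In this article, we let the Jacobian lose rank, to finite order, at finitely many
unknown interior levels. We consider linear models with discrete or continuous
treatments and covariates, bounded variables, and sufficiently smooth outcome
densities that are bounded away from zero. We prove that the coefficient curve is
still globally identified among smooth curves, and we determine minimax rates up
to logarithmic factors. Our main result is a dichotomy. The expected shortfall
effect has a regular root-$n$ estimator if and only if the usual standard error of
the quantile effect has at most simple poles over the tail being averaged. When
it does, a one-step estimator that never locates the poles is asymptotically
normal and efficient for the chosen instruments. This can happen when the quantile
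effect at the same level is not root-$n$ estimable, and even when the treatment
is independent of the instrument. The average treatment effect is a special case.
\end{abstract}

\section{Introduction}

The expected shortfall of an outcome is its average over the lowest fraction
$\alpha$ of the distribution. The effect of a treatment on this average is a
natural summary when a policy is meant to help those who are worst off. For a
self-selected binary treatment and a binary instrument, \citet{Wei2023} and
\citet{ChenYen2021} estimate this effect among compliers, using the weights of
\citet{Abadie2002}. \citet{Wei2023} turn to compliers in place of the overall
effect, and they prefer the expected shortfall to a quantile because it pools
information over the tail. We return to the overall effect, and show that this
pooling can make the difference between root-$n$ estimation and a slower rate.

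Going beyond compliers requires a further assumption. We adopt the instrumental
variable quantile regression (IVQR) model of \citet{CH2005}, in which rank
similarity replaces the assumption of no defiers. The two sets of assumptions
are not nested \citep{Wuthrich2020}. In the IVQR model the overall effect is
an average of the quantile coefficients $\beta^*(u)$ over $u\le\alpha$. To
estimate it with existing theory, one needs the Jacobian $J(u)$ of the moment
equations to have full rank at all these levels, together with a global
identification condition \citep{CH2006,CHW2020}.

This rank condition is restrictive. With as many instruments as regressors, it
fails whenever the continuous function $\det J(u)$ takes both signs, and a small
perturbation of the model does not repair it. For a binary treatment, this occurs
when compliers outnumber defiers at some ranks and the reverse holds at others.
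With three treatments it can occur without defiers. Two difficulties arise at a
singular level $u_k$. Several solution curves may cross there. Moreover, the
standard error of the quantile estimator typically grows at least like
$1/|u-u_k|$, which is not integrable.

Several lines of work are related. For a binary treatment, \citet{VuongXu2017}
prove identification without a monotone selection equation. The estimation theory
of \citet{FVX2020} assumes such an equation and a complier density bounded away
from zero; see also \citet{Wuthrich2019}. For discrete treatments,
\citet{Feng2024} obtains global identification by following a solution path along
which the Jacobian has full rank. The tests of \citet{CH2008} remain valid without
the rank condition, but they concern one level and give no rate of convergence.
In finite-dimensional problems, a singular Jacobian is known to slow estimation
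\citep{Sargan1983,DovononHall2018}. \citet{Chhor2026} study averages of
quantile--quantile transforms, where the tails make the average harder to
estimate than a quantile. We know of no estimation theory that passes through
singular levels of the IVQR process.

We assume bounded variables, outcome densities bounded away from zero, and $m$
derivatives for $\beta^*$, with one fewer for the densities. The smallest singular
value of $J(u)$ may vanish, to order at most $\nu<m$, at finitely many interior
levels. Under these conditions we prove three results.

First, $\beta^*$ is globally identified among curves with $\nu$ continuous
derivatives that span the support of the outcome (Theorem~\ref{thm:id}). Some
smoothness is necessary: with three treatments and $\nu=1$, identification can
fail among Lipschitz curves.

Second, a minimum distance estimator gives the expected shortfall effect at the
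rate $n^{-1/2}$ if $\nu=1$. If $\nu\ge2$, it attains the minimax rate
$n^{-(m+1)/(2m+2\nu-1)}$ up to a logarithmic factor (Theorem~\ref{thm:rate}).

Third, for $m\ge\nu+6$ we decide, at each distribution and for each contrast,
whether regular root-$n$ estimation is possible. It is possible exactly when the
standard error of the quantile contrast is $O(1/|u-u_k|)$ at every singular level
$u_k\le\alpha$. In that case we give an efficient estimator and a consistent
standard error (Theorem~\ref{thm:main}). Our lower bounds and efficiency claims
refer to the moment restrictions generated by the chosen instrument vector. These
are all the restrictions of the model when the instrument and covariates take
finitely many values and that vector is saturated.

The reason that simple poles are harmless is the following. At a singular level,
some combination of the moment equations does not depend on the coefficients to
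first order. It is therefore an overidentifying restriction, and its sampling
error can be subtracted at neighboring levels. What remains is an increment of an
empirical process, of size $|u-u_k|^{1/2}$. Dividing by $|u-u_k|$ leaves an
integrable function, while dividing by $|u-u_k|^2$ does not.

\section{Preliminaries on the Instrumental Variable Quantile Model}

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the
supremum norm on $[0,1]$, and $\|f\|_{C^j}=\max_{i\le j}\|f^{(i)}\|_\infty$. The
space $C_c^\infty$ consists of the smooth $\R^p$-valued functions with compact
support in $(0,1)$, and $H_0^1$ is its completion in the norm
$\|\delta'\|_{L^2}$. Sample averages are denoted by $\Pn$.

\subsection{The Potential Outcomes Framework}

Let $D$ be a treatment, $V$ an instrument and $X$ a vector of covariates. Each may
be discrete or continuous. Let $Y_d$ be the potential outcomes and $Y=Y_D$. Let
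$w(d,x)\in\R^p$ be a known vector of regressors, and put $W=w(D,X)$.

\begin{assumption}\label{ass}
The following conditions of \citet{CH2005} hold.
\begin{itemize}
\item[(A1)] Linear quantiles: $Y_d=w(d,X)^\top\beta^*(U_d)$, where the right side
is increasing in $U_d$, and $U_d$ is uniform on $(0,1)$ given $X$.
\item[(A2)] Independence: each $U_d$ is independent of $V$ given $X$.
\item[(A3)] Rank similarity: $D$ is a function of $(V,X,\eta)$ for some random
vector $\eta$, and the $U_d$ are identically distributed given $(V,X,\eta)$.
\end{itemize}
\end{assumption}

Under Assumption~\ref{ass}, the rank $U=U_D$ is uniform and independent of $(V,X)$
\citep[Theorem~1]{CHW2020}. Let $Z\in\R^l$, $l\ge p$, be a vector of functions of
$(V,X)$ whose first component is one. Put $\mu=\E Z$ and $\Sigma=\E ZZ^\top$. Then
\begin{equation}\label{eq:model}
Y=W^\top\beta^*(U),\qquad U\sim\mathrm{Unif}(0,1),\qquad \E(Z\mid U)=\E Z .
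\end{equation}
It follows that $b=\beta^*(u)$ solves
\begin{equation}\label{eq:moment}
M(b):=\E\{Z\,I(Y\le W^\top b)\}=u\mu .
\end{equation}

We call $Z$ \emph{saturated} if $(V,X)$ takes finitely many values and the
components of $Z$ span all functions of $(V,X)$. In that case \eqref{eq:model}
says that $U$ is independent of $(V,X)$, and every such law arises from
Assumption~\ref{ass} with $U_d\equiv U$. If $W$ is the vector of cell indicators
of a discrete $(D,X)$, linearity is no restriction.

\subsection{The Rank Condition}

Let $g(\cdot\mid W,Z)$ and $f(\cdot\mid W,Z)$ be the conditional densities of $U$
and $Y$. The Jacobian of $M$ at $\beta^*(u)$ is
\begin{equation}\label{eq:J}
J(u)=\E\{ZW^\top f(W^\top\beta^*(u)\mid W,Z)\}
    =\E\Big\{\frac{ZW^\top g(u\mid W,Z)}{W^\top\beta^{*\prime}(u)}\Big\}.
\end{equation}
The second expression also defines $J$ at $u=0,1$. The rank condition at $u$ is
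that $J(u)$ has rank $p$. When it holds, the efficient estimator of a contrast
$e^\top\beta^*(u)$, $e\neq0$, based on \eqref{eq:moment} at that level has
asymptotic variance $u(1-u)\xi(u)^2$, where
\begin{equation}\label{eq:xi}
\xi(u)=\big[e^\top\{J(u)^\top\Sigma^{-1}J(u)\}^{-1}e\big]^{1/2}
      =\sup_{z\ne0}\frac{|e^\top z|}{|\Sigma^{-1/2}J(u)z|}.
\end{equation}
For binary $D$ and $V$ without covariates, $\det J(u)$ is a nonvanishing
multiple of
\[
c(u)=\Pr(D=1\mid U=u,V=1)-\Pr(D=1\mid U=u,V=0).
\]
For a randomized instrument, $c(u)$ is the share of compliers minus the share of
defiers at rank $u$.

\section{The Proposed Method}

\subsection{The Overall Expected Shortfall Treatment Effect}

Fix $\alpha\in(0,1]$. By (A1), the expected shortfall of $Y_d$ given $X$ is
$w(d,X)^\top\gamma^*$, where $\gamma^*=\alpha^{-1}\int_0^\alpha\beta^*(u)\,du$.
Our target is
\[
\theta^*=e^\top\gamma^*=\theta(\beta^*),\qquad\text{where}\quad
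\theta(\beta)=\frac1\alpha\int_0^\alpha e^\top\beta(u)\,du .
\]
If $w(d,x)=(d,x^\top)^\top$ and $e$ is the first unit vector, $\theta^*$ is the
population counterpart of the complier effect of \citet{Wei2023}. For $\alpha=1$
it is the average treatment effect.

A change $\delta$ in the curve $\beta^*$ changes the moments by $J\delta$ to first
order. This leads to the quantity
\begin{equation}\label{eq:sigma}
\sigma^2=\sup_{0\neq\delta\in C_c^\infty}
\frac{\theta(\delta)^2}{\int_0^1|\Sigma^{-1/2}(J\delta)'|^2\,du}\in(0,\infty],
\end{equation}
which will be the efficiency bound. Proposition~\ref{prop:riesz} in
Appendix~\ref{app:prop} shows that $\sigma^2$ is finite exactly when some
$\psi\in L^2([0,1],\R^l)$ satisfies
\begin{equation}\label{eq:adjoint}
\theta(\delta)+\int_0^1\psi^\top(J\delta)'\,du=0\qquad\text{for all }\delta\in H_0^1 .
\end{equation}
We estimate the curve first, and then correct the plug-in estimate using an
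approximate solution of \eqref{eq:adjoint}. The matrix $J(u)$ is never inverted.

\subsection{Estimation Procedure}\label{sec:est}

Let $\cW$ be a known compact set containing the support of $W$, and fix an integer
$m\ge2$. Define
\[
\omega(x)=x^{1/2}\{4+\log_+(1/x)\}^2,\qquad \omega_n(x)=\omega(x\vee n^{-1/2}).
\]
The function $\omega$ is increasing, and $\omega(x)/x^{1/2}$ is nonincreasing.
For a curve $\beta$, put
\[
\hat R_\beta(u)=\Pn\big[Z\{I(Y\le W^\top\beta(u))-u\}\big],\qquad
U_\beta=\int_0^1I\{W^\top\beta(u)\le Y\}\,du .
\]
Thus $U_\beta$ is the rank implied by $\beta$, and $U_{\beta^*}=U$.

\begin{itemize}
\setlength{\itemindent}{0.3in}
\item[Step 1:] Let $\hat b_0$ maximize $(\Pn W)^\top b$ subject to
$W_i^\top b\le Y_i$ for all $i$. Let $\hat b_1$ minimize it subject to
$W_i^\top b\ge Y_i$ for all $i$. Among the $C^m$ curves with $w^\top\beta'\ge0$
for all $w\in\cW$, let $\hat\beta$ come within one of the infimum of
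\begin{equation}\label{eq:crit}
\|\beta\|_{C^m}+n|\beta(0)-\hat b_0|+n|\beta(1)-\hat b_1|
+\sup_{u<u'}\frac{n^{1/2}|\hat R_\beta(u')-\hat R_\beta(u)|}{\omega_n(u'-u)} .
\end{equation}
\item[Step 2:] Put $\hat U=U_{\hat\beta}$, $\hat\Sigma=\Pn ZZ^\top$ and
$\hat A(u)=\Pn\{ZW^\top I(\hat U\le u)/W^\top\hat\beta'(\hat U)\}$.
Let $\tilde A$ come within one of the infimum of
$\|A\|_{C^m}+n^{m/(4m-9)}\|A-\hat A\|_\infty$, and set $\hat J=\tilde A'$.
\item[Step 3:] Let $\hat\psi\in L^2$ minimize the strictly convex quadratic
\begin{equation}\label{eq:ridge}
\int_0^1\psi^\top\hat\Sigma\psi\,du+n^{1/2}
\sup_{\delta\in H_0^1,\ \|\delta'\|_{L^2}\le1}
\Big\{\theta(\delta)+\int_0^1\psi^\top(\hat J\delta)'\,du\Big\}^2 .
\end{equation}
\item[Step 4:] Split the sample into halves. Run Steps 1--3 on one half, and
average
\[
\theta(\hat\beta)+Z^\top\hat\psi(\hat U)\,I(0<\hat U<1)
\]
over the other half. Exchange the halves, and let $\hat\theta$ be the mean of the
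two results. Let $\hat\sigma^2$ be the mean of the two values of
$\int\hat\psi^\top\hat\Sigma\hat\psi$.
\end{itemize}

If a step is undefined, the estimates are set to zero. Where measurability is in
question, probabilities are outer probabilities. The procedure uses neither the
number, nor the location, nor the order of the singular levels.

\begin{remark}
The components have precedents. The linear programs in Step 1 are those of
\citet{Smith1994}. Criterion \eqref{eq:crit} resembles multiscale variational
estimators in regression \citep{Grasmair2018}. Step 3 follows the minimax
balancing idea of \citet{HirshbergWager2021}, and Step 4 is cross-fitting
\citep{DML2018}. That a finite efficiency bound corresponds to a solvable adjoint
equation is a general fact \citep{vdV1991}, used for instrumental variable models
by \citet{SeveriniTripathi2012} and \citet{CPP2019}. The new arguments are the
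continuation of the estimated curve through singular levels and the explicit
criterion for solving \eqref{eq:adjoint}.
\end{remark}

\section{Asymptotic Properties}

Fix integers $m>\nu\ge1$ and a constant $a\in(0,1)$. The dimensions $p$ and $l$
are fixed. We impose the following conditions.

\begin{itemize}
\item[(C1)] The observations $(Y_i,W_i,Z_i)$ are independent and identically
distributed. We have $|Z|\le1/a$, and $|w|\le1/a$ on $\cW$. The eigenvalues of
$\E WW^\top$ and of $\E(ZZ^\top\mid U)$ are at least $a$.
\item[(C2)] $\|\beta^*\|_{C^m}\le1/a$, and $w^\top\beta^{*\prime}(u)\ge a$ for all
$w\in\cW$ and $u\in[0,1]$.
\item[(C3)] Almost surely, $\|g(\cdot\mid W,Z)\|_{C^{m-1}}\le1/a$, and the density
of $U$ given $W$ alone is at least $a$ on $[0,1]$.
\item[(C4)] There is a nonempty set $\cS=\{u_1,\dots,u_N\}\subset[a,1-a]$, with
points at least $a$ apart, such that
\[
|J(u)z|\ge a\,\Delta(u)^\nu|z|\quad\text{for all }u\in[0,1],\ z\in\R^p,
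\qquad\text{where }\Delta(u)=\min_k|u-u_k| .
\]
The nonzero singular values of each $J(u_k)$ are at least $a$.
\end{itemize}

Let $\cP(m,\nu,a)$ be the class of laws, each with its curve $\beta^*$, that
satisfy \eqref{eq:model} and (C1)--(C4). Conditions (C2) and (C3) imply that $Y$
given $W$ has compact support and a smooth density bounded away from zero.
Assumptions of this kind are also made by \citet{Wei2023} and \citet{FVX2020}.
Since the lower bound in (C3) does not condition on $Z$, one-sided compliance is
allowed. Condition (C4) replaces the rank condition. The rank may drop by any
amount at a point of $\cS$, or not at all. If $l=p$, then (C4) holds with $\nu=1$
and some $a$ whenever $\det J$ has only simple zeros and does not vanish at $0$
or $1$. No global identification condition is imposed.

\begin{theorem}[Global identification]\label{thm:id}
Assume \eqref{eq:model} and (C1)--(C4). Let $\beta\in C^\nu$ solve
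\eqref{eq:moment} for all $u$. Suppose that, almost surely,
$u\mapsto W^\top\beta(u)$ is nondecreasing and maps $[0,1]$ onto the support of
$Y$ given $W$. Then $\beta=\beta^*$. For $\nu=1$, this is false in general if
$\beta$ is only required to be Lipschitz.
\end{theorem}

The next theorem concerns Step 1 applied to the full sample. Put
$h_n=(\log^4n/n)^{1/(2m+2\nu-1)}$.

\begin{theorem}[Rates of convergence]\label{thm:rate}
(a) Uniformly over $\cP(m,\nu,a)$,
\[
\|\hat\beta-\beta^*\|_\infty=O_p(h_n^m),\qquad
\int_0^1|\hat\beta-\beta^*|\,du=
\begin{cases}O_p(n^{-1/2}),&\nu=1,\\ O_p(h_n^{m+1}),&\nu\ge2.\end{cases}
\]
The second bound therefore also holds for $\theta(\hat\beta)-\theta^*$.

(b) Suppose that some member of $\cP(m,\nu,a)$ has a point $u_k\le\alpha$ of $\cS$
and a polynomial $z(u)\in\R^p$ with $J(u)z(u)=O(|u-u_k|^\nu)$ and
$e^\top z(u_k)\neq0$. Then there are $a',c_0>0$ such that, for all large $n$,
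\[
\inf_{T_n}\ \sup_{\cP(m,\nu,a')}
\Pr\big\{|T_n-\theta^*|\ge c_0\,n^{-(m+1)/(2m+2\nu-1)}\big\}\ge1/4,
\]
where the infimum is over all estimators. The same holds for estimating $\beta^*$
in the supremum norm, with the rate $n^{-m/(2m+2\nu-1)}$.
\end{theorem}

The hypothesis of part (b) says that the order $\nu$ is attained in a direction
relevant to $e$. Section~\ref{sec:ex1} gives such a law for every $\nu$. Thus
$\hat\beta$ is minimax in the supremum norm up to a logarithmic factor, and so is
$\theta(\hat\beta)$ when $\nu\ge2$. When $\nu=1$, the expected shortfall effect
has the parametric rate although the curve does not, and two derivatives suffice.

We now fix one law $P$. A \emph{submodel} is a family of laws $P_t$, for $t$ near
zero, that satisfy \eqref{eq:model} with curves $\beta_t=\beta^*+t\delta$,
$\delta\in C_c^\infty$, and for which $dP_t/dP=1+ts+o(t)$ uniformly, with $s$
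bounded. An estimator $T_n$ is \emph{regular} if
$n^{1/2}\{T_n-\theta(\beta_t)\}$ has the same limit law under $P_t$,
$t=n^{-1/2}$, for every submodel. Recall $\xi$ from \eqref{eq:xi}, and consider
the condition
\begin{equation}\label{eq:pole}
\xi(u)=O\big(1/|u-u_k|\big)\ \text{ as }u\to u_k,\qquad
\text{for every }u_k\in\cS\text{ with }u_k\le\alpha .
\end{equation}

\begin{theorem}[Efficient estimation and its exact limit]\label{thm:main}
Let Assumption~\ref{ass} and (C1)--(C4) hold with $m\ge\nu+6$.

(a) If \eqref{eq:pole} holds, then $\sigma^2<\infty$,
\[
n^{1/2}(\hat\theta-\theta^*)\to_dN(0,\sigma^2),\qquad \hat\sigma^2\to_p\sigma^2 .
\]
The estimator $\hat\theta$ is regular. It is also efficient: the limit law of any
regular estimator is the convolution of $N(0,\sigma^2)$ with another law.

(b) If \eqref{eq:pole} fails, then $\sigma^2=\infty$. For every $B>0$ there is a
submodel such that every estimator $T_n$ satisfies
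\[
\liminf_{n\to\infty}\ \max_{t\in\{0,n^{-1/2}\}}
P_t\big\{n^{1/2}|T_n-\theta(\beta_t)|\ge B\big\}\ge1/4 .
\]
In particular, no regular estimator exists.

(c) If $J(u_k)z=0$ for some $z$ with $e^\top z\ne0$, then the conclusion of (b)
holds for the quantile effect $e^\top\beta^*(u_k)$ in place of $\theta^*$.
\end{theorem}

Condition \eqref{eq:pole} holds for every $e$ and $\alpha$ when $\nu=1$. For
larger $\nu$ it may hold for some contrasts and fail for others. Parts (a) and (c)
can apply together with $\alpha=u_k$. The expected shortfall effect at level
$\alpha$ then has the usual confidence interval
$\hat\theta\pm1.96\,\hat\sigma n^{-1/2}$, while the quantile effect at level
$\alpha$ has no regular estimator.

\begin{remark}
The alternatives in the lower bounds satisfy \eqref{eq:model}. If $Z$ is
saturated, they belong to the model of Assumption~\ref{ass}, and the bounds apply
to that model. Otherwise, further functions of $(V,X)$ may carry more information,
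and the results can be applied with a longer vector $Z$.
\end{remark}

\section{Two Examples}

\subsection{A Binary Instrument with No First Stage}\label{sec:ex1}

Let $V$ be Bernoulli$(1/2)$ and independent of $U$. Let $Y=U+\tau D$, and
\[
\Pr(D=1\mid U=u,V=v)=\tfrac12+(v-\tfrac12)c(u),\qquad c(u)=(u-u_1)^\nu,\quad 0<u_1<1 .
\]
Take $W=(1,D)^\top$, $Z=(1,2V-1)^\top$ and $e=(0,1)^\top$. The fitted model leaves
both quantile functions unspecified, and $Z$ is saturated. We have $\Sigma=I$,
\[
J(u)=\begin{pmatrix}1&1/2\\0&c(u)/2\end{pmatrix},\qquad \xi(u)=\frac{2}{|c(u)|}.
\]
Conditions (C1)--(C4) hold for every $m$ and some $a$. If $u_1\le\alpha$, the
hypothesis of Theorem~\ref{thm:rate}(b) holds with $z=(-1/2,1)^\top$.

Let $u_1=1/2$ and $\nu=1$. Then $D$ and $V$ are independent, so the Wald ratio is
undefined and the weights of \citet{Abadie2002} have mean zero. Nevertheless
Theorem~\ref{thm:main}(a) applies for every $\alpha$. Equation \eqref{eq:adjoint}
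says that $\psi_1$ is constant and that $c\psi_2'/2=\alpha^{-1}I(u<\alpha)$ on
each side of $1/2$. The solution of smallest norm has $\psi_1=0$, and $\psi_2$ has
mean zero on each side. This gives
\[
\begin{array}{lll}
\alpha=1/2:&\psi_2(u)=4\{1+\log|2u-1|\}I(u<1/2),&\sigma^2=8,\\[2pt]
\alpha=1:&\psi_2(u)=2\{1+\log|2u-1|\},&\sigma^2=4 .
\end{array}
\]
For comparison, a constant $c$ gives $\sigma^2=1/(3c^2)$ at $\alpha=1$. For the
average effect, this instrument is therefore as informative as one with a
compliance rate of $12^{-1/2}\approx29\%$ at every rank. The median effect has no
regular estimator.

Now let $u_1=1/2$ and $\nu=2$. The first stage is positive, and there need be no
defiers. Yet no regular estimator of $\theta^*$ exists for any $\alpha\ge1/2$.

\subsection{Three Treatments and Crossing Solution Curves}\label{sec:ex2}

Let $V$ be uniform on $\{0,1,2\}$ and independent of $U$, and let $Y=U$. Put
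$H(u)=(u-\frac13)(u-\frac23)$. Given $U=u$, let the probabilities of $D=0,1,2$ be
$(\frac13,\frac13,\frac13)$ when $V=0$. When $V=1$ and $V=2$, add to these the
vectors
\[
\tfrac1{15}(-2,\ 1,\ 1)\qquad\text{and}\qquad
\tfrac1{15}\big(-2-2u,\ 1+u+H(u)/2,\ 1+u-H(u)/2\big),
\]
respectively. Relative to $V=0$, both values need only move people from treatment
$0$ into treatments $1$ and $2$. Let $W$ be the vector of treatment indicators and
let $Z\in\R^3$ be saturated. Then $\beta^*(u)=(u,u,u)^\top$, and $\det J$ is a
nonzero constant times $H$. So (C1)--(C4) hold with $\nu=1$.

For $b\in[0,1]^3$, \eqref{eq:moment} says that $\Pr(Y\le b_D\mid V=v)=u$ for each
$v$. The equations for $v=0,1$ give $b=(u,u+y,u-y)^\top$ for some $y$. The
equation for $v=2$ becomes
\[
y\{y+H(u)+y^2/3\}=0 .
\]
Define $y(u)=\frac32[\{1-4H(u)/3\}^{1/2}-1]$ on $[\frac13,\frac23]$, and $y(u)=0$
elsewhere. This function solves the equation, is positive on
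$(\frac13,\frac23)$, and has Lipschitz constant at most $1/3$. It gives a second
solution curve whose coordinates increase strictly from $0$ to $1$. Under this
curve the treatments have nonzero expected shortfall effects for $\alpha>1/3$,
whereas the true effects are zero. This proves the last statement of
Theorem~\ref{thm:id}. In the binary case, by contrast, monotonicity of the curve
is enough to select the branch \citep{VuongXu2017}.

\section{Discussion}

In smooth IVQR models with bounded outcomes, the rank condition is stronger than
what expected shortfall and average effects require. Among isolated interior
failures of finite order, the exact requirement for regular root-$n$ estimation
is \eqref{eq:pole}. Simple poles in the standard error of the quantile effect are
allowed, and poles of higher order are not.

The results have several limits. They rest on rank similarity and on a linear
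specification at all levels. The continuation argument starts from the lower
boundary of the support, and we do not treat unbounded outcomes or a Jacobian that
is singular at an endpoint. The requirement $m\ge\nu+6$ in
Theorem~\ref{thm:main} has not been optimized, and its confidence intervals are
justified at a fixed law and along its submodels. Finally, Step 1 is a non-convex
problem, as IVQR generally is. We have not studied its computation or its
finite-sample behavior.

\appendix
\section{Propositions}\label{app:prop}

Throughout the appendices, $K$ denotes a finite constant that may change from line
to line. We write $\langle\psi,\tilde\psi\rangle=\int_0^1\psi^\top\Sigma\tilde\psi$.
Let $\mathcal T$ be the closure in $L^2$ of
$\{\Sigma^{-1}(J\delta)':\delta\in C_c^\infty\}$. We fix a smooth function
$\phi\ge0$ supported in $(1,2)$ with $\phi(3/2)=1$. By \eqref{eq:J}, Conditions
(C1)--(C3) give $\|J\|_{C^{m-1}}\le K$.

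\begin{prop}\label{prop:riesz}
Under (C1)--(C4), $\sigma^2<\infty$ if and only if \eqref{eq:adjoint} has a
solution in $L^2$. In that case the solution $\psi^*$ of smallest norm lies in
$\mathcal T$, and satisfies $\langle\psi^*,\psi^*\rangle=\sigma^2$ and
$\int_0^1\psi^*=0$.
\end{prop}

\begin{proof}
By (C4), $\delta\mapsto\Sigma^{-1}(J\delta)'$ is injective on $C_c^\infty$. By
\eqref{eq:sigma}, $\sigma$ is the norm of the linear functional
$\Sigma^{-1}(J\delta)'\mapsto-\theta(\delta)$. The Riesz representation theorem
gives the equivalence and the representer $\psi^*\in\mathcal T$. Equation
\eqref{eq:adjoint} extends from $C_c^\infty$ to $H_0^1$ by continuity. Every
element of $\mathcal T$ integrates to zero.
\end{proof}

\begin{prop}\label{prop:pole}
Assume (C1)--(C4) with $m\ge\nu+2$. Then $\sigma^2<\infty$ if and only if
\eqref{eq:pole} holds. If $J(u_k)z=0$ and $e^\top z\neq0$, then the supremum
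\eqref{eq:sigma} with $e^\top\delta(u_k)$ in place of $\theta(\delta)$ is infinite.
\end{prop}

\begin{proof}
Replacing $J$ by $\Sigma^{-1/2}J$, we may assume $\Sigma=I$.

\emph{Sufficiency.} Under \eqref{eq:pole}, $\xi\le K/\Delta$ on
$(0,\alpha)\setminus\cS$. Let $\delta\in C_c^\infty$ and $R=J\delta$, with
$\|R'\|_{L^2}=1$. Then $|R|\le1$ and $|R(u)-R(u')|\le|u-u'|^{1/2}$. Let $u_k$ be a
point of $\cS$ nearest to $u$, and put $\zeta=J(u_k)^+R(u_k)$, where $+$ denotes
the Moore--Penrose inverse. Then $|\zeta|\le K$. Since $R(u_k)$ lies in the range
of $J(u_k)$, we have $J(u_k)\zeta=R(u_k)$. Hence
\[
|J(u)\{\delta(u)-\zeta\}|=|R(u)-R(u_k)-\{J(u)-J(u_k)\}\zeta|\le K\Delta(u)^{1/2}.
\]
By \eqref{eq:xi}, $|e^\top\delta|\le K+K\xi\Delta^{1/2}\le K\Delta^{-1/2}$ on
$(0,\alpha)\setminus\cS$. This bound is integrable, so $\sigma\le K$.

\emph{Necessity.} Suppose that \eqref{eq:pole} fails at $u_k$, and write
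$x=|u-u_k|$. Let $\bar J$ be the Taylor polynomial of $J$ at $u_k$ of degree
$\nu$. Then $J-\bar J=O(x^{\nu+1})$ and $(J-\bar J)'=O(x^\nu)$. By (C4),
$|\bar Jz|=\{1+O(x)\}|Jz|$ uniformly in $z$. Therefore
$\bar\xi^2:=e^\top(\bar J^\top\bar J)^{-1}e\asymp\xi^2$ near $u_k$.

The function $\bar\xi^2$ is rational in $u$ and positive on both sides of $u_k$.
So $\bar\xi\asymp x^{-j}$ for an integer $j$, and $j\ge2$ because \eqref{eq:pole}
fails. The rational function $z=(\bar J^\top\bar J)^{-1}e/\bar\xi^2$ satisfies
\[
e^\top z=1,\qquad |\bar Jz|=1/\bar\xi=O(x^j),\qquad |z|=O(x^{j-\nu}).
\]
Differentiation lowers the order of a rational function by at most one. Writing
$Jz=\bar Jz+(J-\bar J)z$, we obtain $Jz=O(x^j)$ and $(Jz)'=O(x^{j-1})$.

For small $h$, take $\delta(u)=\phi\{(u_k-u)/h\}z(u)$. It belongs to $C_c^\infty$
and is supported in $(0,\alpha)$. We have $\theta(\delta)\asymp h$ and
$\|(J\delta)'\|_{L^2}\le Kh^{j-1/2}$. Thus $\sigma\ge h^{3/2-j}/K$, which tends to
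infinity as $h\to0$.

\emph{The quantile effect.} Take $\delta(u)=\phi\{3/2+(u-u_k)/h\}z$. Since
$J(u)z=O(|u-u_k|)$, the function $(J\delta)'$ is bounded uniformly in $h$, and its
support has length at most $h$. So the denominator in \eqref{eq:sigma} tends to
zero, while $e^\top\delta(u_k)=e^\top z$.
\end{proof}

\section{Proof of Theorems \ref{thm:id}--\ref{thm:main}}

We first state three lemmas, which are proved in Appendix~\ref{app:lem}. Put
$\epsilon=n^{-1/2}$. For a curve $\beta$, write
\[
\delta=\beta-\beta^*,\qquad \delta_\partial=|\delta(0)|+|\delta(1)|,\qquad
R(u)=M\{\beta(u)\}-u\mu,\qquad \rho=R-J\delta .
\]

\begin{lemma}\label{lem:stoch}
For every $q>0$ there is a $\Lambda$ such that, for all large $n$ and all members
of $\cP(m,\nu,a)$, the following hold with probability at least $1-q$:
\[
n|\hat b_0-\beta^*(0)|\le\Lambda,\qquad n|\hat b_1-\beta^*(1)|\le\Lambda,\qquad
|\Pn Z-\mu|\le\Lambda\epsilon,
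\]
and, for all $b,b'\in\R^p$,
\[
\big|(\Pn-P)[Z\{I(Y\le W^\top b)-I(Y\le W^\top b')\}]\big|
\le\Lambda\epsilon\,\omega_n(|b-b'|).
\]
\end{lemma}

\begin{lemma}\label{lem:exp}
Assume \eqref{eq:model} and (C1)--(C3). Let $\beta\in C^1$, with
$W^\top\beta(\cdot)$ nondecreasing almost surely.

(a) For all $u$, $|\rho(u)|\le K\{|\delta(u)|^2+\delta_\partial\}$.

(b) Suppose $\|\delta\|_{C^1}\le a^2/2$. Given $(W,Z)$, the law of $U_\beta$ has
on $(0,1)$ the density
\[
g_\beta(u\mid W,Z)=f(W^\top\beta(u)\mid W,Z)\,W^\top\beta'(u)\le K .
\]
Almost everywhere, $R'=\E(Zg_\beta)-\mu$ and $|\rho'|\le K$. Where
$\min(u,1-u)>2\delta_\partial/a^2$, we have $|\rho'|\le K|\delta|$, and also
$|\rho'|\le K|\delta|(|\delta|+|\delta'|)$ if $m\ge3$.
\end{lemma}

\begin{lemma}\label{lem:alt}
Let $P$ satisfy \eqref{eq:model} and (C1)--(C3), and fix $K_0$. Let
$\delta\in C_c^\infty$ have $\|\delta\|_{C^m}\le K_0$ and sufficiently small
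$\|\delta\|_{C^1}$. With $\beta=\beta^*+\delta$, define
\[
\Sigma_\beta(u)=\E\{ZZ^\top g_\beta(u\mid W,Z)\},\qquad
\lambda=-\Sigma_\beta^{-1}R',\qquad
\frac{d\tilde P}{dP}=1+Z^\top\lambda(U_\beta).
\]
Then $\tilde P$ is a probability law satisfying \eqref{eq:model} with the curve
$\beta$. It satisfies (C1)--(C3) with a constant $a'$ that does not depend on
$\delta$. Its Jacobian $\tilde J$ and its $\chi^2$ divergence from $P$ satisfy
\[
|\tilde J(u)-J(u)|\le K\{|\delta(u)|+|R'(u)|\},\qquad
\chi^2(\tilde P,P)=\int_0^1R'^\top\Sigma_\beta^{-1}R'\,du .
\]
\end{lemma}

We also use Le Cam's two-point bound in the following form. If
$n\chi^2(\tilde P,P)\le1/2$, the total variation distance between the $n$-fold
products is at most $\{\exp(1/2)-1\}^{1/2}/2<1/2$. Under one of the two laws, any
estimator then errs by at least half the distance between the two parameter
values, with probability at least $1/4$.

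\subsection{Proof of Theorem \ref{thm:id}}

\begin{proof}
By (C3), the support of $Y$ given $W$ is $[W^\top\beta^*(0),W^\top\beta^*(1)]$.
Since $\E WW^\top$ is nonsingular, $\delta_\partial=0$. As $R\equiv0$,
Lemma~\ref{lem:exp}(a) and (C4) give $a\Delta^\nu|\delta|\le K|\delta|^2$. So at
each $u\notin\cS$, either $\delta(u)=0$ or $|\delta(u)|\ge a\Delta(u)^\nu/K$. By
continuity, the same alternative holds throughout each component of
$[0,1]\setminus\cS$.

On the first component $\delta$ vanishes, because $\delta(0)=0$. If $\delta$
vanishes to the left of $u_k$, then $\delta(u)=o(|u-u_k|^\nu)$ by Taylor's
theorem. This excludes the second alternative on the next component. Induction
gives $\delta\equiv0$. The Lipschitz counterexample is in Section~\ref{sec:ex2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}[Proof of part (a)]
We work on the event of Lemma~\ref{lem:stoch}, with $n$ large. Constants depend
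only on $(\Lambda,a,m,\nu,p,l)$. For any curve $\beta$, that lemma bounds the
increment of $\hat R_\beta-R$ between $u$ and $u'$ by
$K(1+\|\beta\|_{C^1})\epsilon\,\omega_n(|u-u'|)$. Since $R\equiv0$ for
$\beta=\beta^*$, criterion \eqref{eq:crit} is at most $K$ at $\beta^*$, and hence
at most $K+1$ at $\hat\beta$. From now on take $\beta=\hat\beta$. We obtain
\begin{equation}\label{eq:basic}
\|\delta\|_{C^m}\le K,\qquad \delta_\partial\le K/n,\qquad
|R(u)-R(u')|\le K\epsilon\,\omega_n(|u-u'|),\qquad \|R\|_\infty\le K\epsilon .
\end{equation}
The last bound uses $|R(0)|\le K/n$, which follows from Lemma~\ref{lem:exp}(a).

For $x\le a/4$, Lagrange interpolation at $m$ equally spaced points of
$[u_k-2x,u_k-x]$ gives
\begin{equation}\label{eq:extra}
\sup_{|u-u_k|\le x}|\delta(u)|\le K\Big\{\sup_{[u_k-2x,\,u_k-x]}|\delta|+x^m\Big\}.
\end{equation}

\emph{Step 1: the estimate stays on the correct branch.} Let
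$r=\epsilon^{1/(m+\nu)}$. By (C4), Lemma~\ref{lem:exp}(a) and \eqref{eq:basic},
there is a constant $K_1$ with $\Delta^\nu|\delta|\le K_1(\epsilon+|\delta|^2)$.
Wherever $\Delta\ge r$, it follows that
\begin{equation}\label{eq:dich}
|\delta|\le2K_1\epsilon\Delta^{-\nu}\qquad\text{or}\qquad
|\delta|\ge\Delta^\nu/(2K_1).
\end{equation}
The two ranges are disjoint for large $n$, because
$\epsilon r^{-2\nu}=r^{m-\nu}\to0$. By continuity, one alternative holds
throughout each component of $\{\Delta\ge r\}$.

The first alternative holds on the component containing $0$, since
$|\delta(0)|\le K/n$. Suppose that it holds on the component just left of $u_k$.
Then \eqref{eq:extra} gives $|\delta|\le K(\epsilon r^{-\nu}+r^m)\le Kr^m$ on
$[u_k-r,u_k+r]$. As $r^m=o(r^\nu)$, the second alternative fails at $u_k+r$. So
the first holds on the next component. By induction,
$\|\delta\|_\infty\le Kr^m$.

\emph{Step 2: removing the error at the singular level.} Write $h=h_n$. Then
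$h\ge n^{-1/2}$ and $\epsilon\omega(h)\asymp h^{m+\nu}$. Moreover $r^m=o(h^\nu)$,
because $m/(2m+2\nu)>\nu/(2m+2\nu-1)$ when $m\ge\nu+1$. Step 1 and
Lemma~\ref{lem:exp}(a) give
\[
|\rho(u)|\le K\{r^m|\delta(u)|+1/n\}.
\]
Let $\Delta(u)\ge h$, and let $u_k$ be a point of $\cS$ nearest to $u$. Put
$\zeta=J(u_k)^+J(u_k)\delta(u_k)$. Then $J(u_k)\zeta=R(u_k)-\rho(u_k)$, and
$|\zeta|\le K\{\epsilon+|\rho(u_k)|\}$ by the last part of (C4). We have
\[
J(u)\{\delta(u)-\zeta\}=R(u)-R(u_k)-\rho(u)+\rho(u_k)-\{J(u)-J(u_k)\}\zeta .
\]
Apply (C4) and \eqref{eq:basic}, and note that
$\epsilon\Delta+1/n\le K\epsilon\omega(\Delta)$. This yields
\[
\Delta^\nu|\delta(u)|\le K\{\epsilon\omega(\Delta)+r^m|\delta(u)|+r^m|\delta(u_k)|\}.
\]
Since $r^m=o(h^\nu)$, the middle term can be absorbed on the left. Thus
\begin{equation}\label{eq:ref}
|\delta(u)|\le K\epsilon\,\omega(\Delta)\Delta^{-\nu}+o(1)(h/\Delta)^\nu|\delta(u_k)| .
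\end{equation}
Inserting \eqref{eq:ref} into \eqref{eq:extra} with $x=h$ gives
$\sup_{|u-u_k|\le h}|\delta(u)|\le Kh^m+o(1)|\delta(u_k)|$. This supremum is
therefore at most $Kh^m$. Returning to \eqref{eq:ref}, and using
$h^{m+\nu}\le K\epsilon\omega(\Delta)$, we conclude that
\[
|\delta(u)|\le K\epsilon\,\omega(\Delta\vee h)\,(\Delta\vee h)^{-\nu}
\qquad\text{for all }u\in[0,1].
\]

\emph{Step 3: integration.} Since $\omega(x)\le\omega(h)(x/h)^{1/2}$ for $x\ge h$,
the last bound is at most $Kh^m(1\vee\Delta/h)^{1/2-\nu}$. Hence
$\|\delta\|_\infty\le Kh^m$, and $\int|\delta|\le Kh^{m+1}$ when $\nu\ge2$. When
$\nu=1$, $\int|\delta|\le K\epsilon\int_0^1\omega(x)x^{-1}dx\le K\epsilon$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $P$ be the given law. For a small constant $c_1>0$, put
\[
h=(c_1/n)^{1/(2m+2\nu-1)},\qquad \delta(u)=h^m\phi\{(u_k-u)/h\}z(u).
\]
Then $\|\delta\|_{C^m}\le K$ and $\|\delta\|_{C^1}\to0$. Since $Jz\in C^\nu$ and
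$Jz=O(|u-u_k|^\nu)$, we have $(Jz)'=O(|u-u_k|^{\nu-1})$. So
$|(J\delta)'|\le Kh^{m+\nu-1}$. By Lemma~\ref{lem:exp}(b), $|\rho'|\le Kh^{2m-1}$
if $m\ge3$. If $m=2$, then $\nu=1$ and $|\rho'|\le Kh^2$. In both cases
$|R'|\le Kh^{m+\nu-1}$, and $R'$ vanishes outside $[u_k-2h,u_k-h]$.

Let $\tilde P$ be the law of Lemma~\ref{lem:alt}. Its Jacobian differs from $J$ by
$O(h^m)=o(h^\nu)$ on that interval, and equals $J$ elsewhere. Hence both laws
belong to $\cP(m,\nu,a')$ for a fixed $a'$. Moreover
$n\chi^2(\tilde P,P)\le Knh^{2m+2\nu-1}=Kc_1\le1/2$ for small $c_1$. Finally,
$|\theta(\delta)|\asymp h^{m+1}$ and $\|\delta\|_\infty\asymp h^m$. The two-point
bound proves both claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of part (a)]
By Propositions~\ref{prop:riesz} and~\ref{prop:pole}, $\sigma^2<\infty$ and
$\psi^*$ exists. Consider the estimates from one half of the sample, and write
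$\hat\delta=\hat\beta-\beta^*$.

\emph{Step 1: the preliminary estimates.} We use the interpolation inequality
$\|F\|_{C^j}\le K\|F\|_\infty^{1-j/m}\|F\|_{C^m}^{j/m}$. With
Theorem~\ref{thm:rate}(a) and \eqref{eq:basic}, it gives
$\|\hat\delta\|_{C^1}=O_p(h_n^{m-1})$. Let $\tau_n=n^{-m/(4m-9)}$. Since
$\nu\le m-6$ and $m\ge7$,
\[
\frac{m-1}{2m+2\nu-1}\ge\frac{m-1}{4m-13}>\frac{m}{4m-9},\qquad
\frac14<\frac m{4m-9}<\frac12 .
\]
Therefore $\|\hat\delta\|_{C^1}=o_p(\tau_n)=o_p(n^{-1/4})$.

By \eqref{eq:J}, the function $A^*(u)=\int_0^uJ$ equals
$\E\{ZW^\top I(U\le u)/W^\top\beta^{*\prime}(U)\}$, and $\|A^*\|_{C^m}\le K$. The
sample version of this expectation, and the empirical distribution function of
the $U_i$, have uniform error $O_p(n^{-1/2})$. By (C2),
$|\hat U-U|\le\|\hat\delta\|_\infty/a^2$. It follows that
\[
\|\hat A-A^*\|_\infty=O_p(\|\hat\delta\|_{C^1}+n^{-1/2})=o_p(\tau_n).
\]
Comparing $\tilde A$ with $A^*$ in the criterion that defines $\tilde A$ gives
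$\|\tilde A\|_{C^m}=O_p(1)$ and $\|\tilde A-A^*\|_\infty=O_p(\tau_n)$. By
interpolation,
\begin{equation}\label{eq:Jrate}
\|\hat J-J\|_{C^1}=O_p\big(n^{-(m-2)/(4m-9)}\big)=o_p(n^{-1/4}).
\end{equation}

\emph{Step 2: convergence of $\hat\psi$.} For $\delta\in H_0^1$ we have
$\|\{(\hat J-J)\delta\}'\|_{L^2}\le2\|\hat J-J\|_{C^1}\|\delta'\|_{L^2}$. By
\eqref{eq:adjoint} and \eqref{eq:Jrate}, criterion \eqref{eq:ridge} equals
$\sigma^2+o_p(1)$ at $\psi^*$. Its value at $\hat\psi$ is no larger. Using
\eqref{eq:Jrate} again to replace $\hat J$ by $J$, we get
\begin{equation}\label{eq:bal}
\langle\hat\psi,\hat\psi\rangle\le\sigma^2+o_p(1),\qquad
\sup_{\delta\in H_0^1,\ \|\delta'\|_{L^2}\le1}
\Big|\theta(\delta)+\int\hat\psi^\top(J\delta)'\Big|=O_p(n^{-1/4}).
\end{equation}
So $\langle\hat\psi-\psi^*,\Sigma^{-1}(J\delta)'\rangle\to_p0$ for each
$\delta\in C_c^\infty$. As $\hat\psi$ is bounded in probability in $L^2$ and
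$\psi^*\in\mathcal T$, this gives $\langle\hat\psi,\psi^*\rangle\to_p\sigma^2$.
With the first part of \eqref{eq:bal}, we obtain
$\|\hat\psi-\psi^*\|_{L^2}\to_p0$. In particular $\hat\sigma^2\to_p\sigma^2$.
Adding a constant vector to $\psi$ does not change the second term of
\eqref{eq:ridge}, so the minimizer satisfies $\int\hat\psi=0$.

\emph{Step 3: the bias.} Let $\hat\Psi=Z^\top\hat\psi(\hat U)I(0<\hat U<1)$ and
$\Psi=Z^\top\psi^*(U)$. Below, $P$ integrates over a new observation, and $R$ and
$\rho$ refer to the curve $\hat\beta$. By Lemma~\ref{lem:exp}(b) and
$\int\hat\psi=0$, with probability tending to one,
\[
\theta(\hat\beta)-\theta^*+P\hat\Psi
=\Big\{\theta(\hat\delta)+\int\hat\psi^\top(J\hat\delta)'\Big\}+\int\hat\psi^\top\rho' .
\]
By \eqref{eq:basic}, $\hat\delta$ is an element of $H_0^1$ plus an affine function
of size $O_p(1/n)$. So \eqref{eq:bal} bounds the term in braces by
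$O_p(n^{-1/4}\|\hat\delta\|_{C^1}+1/n)=o_p(n^{-1/2})$.

For the last term, let $E_n=\{u:\min(u,1-u)\le2\hat\delta_\partial/a^2\}$, which
has length $O_p(1/n)$. By Lemma~\ref{lem:exp}(b), the integral over the complement
of $E_n$ is $O_p(\|\hat\delta\|_{C^1}^2)=o_p(n^{-1/2})$. The integral over $E_n$
is at most $O_p(n^{-1/2})\|\hat\psi I_{E_n}\|_{L^2}$. This is $o_p(n^{-1/2})$,
because $\hat\psi$ converges in $L^2$.

\emph{Step 4: the limit law.} The density of $\hat U$ on $(0,1)$ is bounded, and
$\hat U-U\to_p0$ uniformly. Approximating $\psi^*$ in $L^2$ by continuous
functions with compact support in $(0,1)$, we deduce from Step 2 that
$P(\hat\Psi-\Psi)^2\to_p0$. The other half of the sample is independent of
$\hat\Psi$. By Chebyshev's inequality, the centered average of $\hat\Psi-\Psi$
over that half is $o_p(n^{-1/2})$. Under Assumption~\ref{ass}, $U$ is independent
of $Z$, so $P\Psi=0$ and $P\Psi^2=\sigma^2$. Combining the two halves,
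\[
n^{1/2}(\hat\theta-\theta^*)=n^{-1/2}\sum_{i=1}^nZ_i^\top\psi^*(U_i)+o_p(1)
\to_dN(0,\sigma^2).
\]

\emph{Step 5: regularity and efficiency.} Take a submodel with direction $\delta$
and score $s$. Differentiating its moment equation at $t=0$ gives
\[
J(u)\delta(u)+\E\{sZ\,I(U\le u)\}=u\,\E(sZ).
\]
Thus $\E(sZ\mid U=u)=\E(sZ)-(J\delta)'(u)$. By Proposition~\ref{prop:riesz},
$\E(\Psi s)=\theta(\delta)$. Le Cam's third lemma now shows that $\hat\theta$ is
regular.

Next, fix $\delta\in C_c^\infty$ and apply Lemma~\ref{lem:alt} to $t\delta$. We
have $R'=t(J\delta)'+O(t^2)$, $\Sigma_\beta=\Sigma+O(t)$ and $U_\beta=U+O(t)$, all
uniformly. The resulting laws form a submodel with
\begin{equation}\label{eq:score}
s_\delta=-Z^\top\Sigma^{-1}(J\delta)'(U),\qquad
t^{-2}\chi^2(P_t,P)\to\int|\Sigma^{-1/2}(J\delta)'|^2 .
\end{equation}
These scores form a linear space. Its closure contains $\Psi$, because
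$\psi^*\in\mathcal T$. Hence $\Psi$ is the efficient influence function. The
convolution theorem \citep[Theorem~25.20]{vdV1998} states that, for a linear
tangent set, the limit law of a regular estimator is $N(0,P\Psi^2)$ convolved with
another law. This completes the proof.
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
By Proposition~\ref{prop:pole}, the supremum \eqref{eq:sigma} is infinite for the
functional in question, which we denote by $\theta$ in both cases. Given $B$,
choose $\delta\in C_c^\infty$ with $\int|\Sigma^{-1/2}(J\delta)'|^2\le1/4$ and
$\theta(\delta)\ge2B$. The construction leading to \eqref{eq:score} did not use
\eqref{eq:pole}. It gives a submodel with $n\chi^2(P_t,P)\le1/2$ at $t=n^{-1/2}$,
for large $n$. The two parameter values differ by at least $2Bn^{-1/2}$, so the
two-point bound applies. A regular estimator has one limit law for all submodels,
including the constant one, and this contradicts the bound for large $B$.
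\end{proof}

\section{Proof of Lemmas \ref{lem:stoch}--\ref{lem:alt}}\label{app:lem}

On the interval $I_W=[W^\top\beta^*(0),W^\top\beta^*(1)]$, the conditional density
of $Y$ satisfies
\[
f(W^\top\beta^*(u)\mid W,Z)=g(u\mid W,Z)/W^\top\beta^{*\prime}(u).
\]
By (C2) and (C3), $f$ and its first $m-1$ derivatives are bounded by $K$ on $I_W$.
Outside $I_W$, $f$ vanishes. We omit the conditioning variables below.

\subsection{Proof of Lemma \ref{lem:stoch}}

\begin{proof}
We treat $\hat b_0$; the argument for $\hat b_1$ is symmetric. Every unit vector
$v$ has $\E|W^\top v|\ge a\E(W^\top v)^2\ge a^2$. Fix a finite $(a^3/16)$-net of
the unit sphere, and keep those of its points $v'$ with $\E W^\top v'\ge-a^2/2$.
For each such point, $\E(W^\top v')_+\ge a^2/4$, and so
$\Pr(W^\top v'\ge a^2/8)\ge a^3/8$. By (C3), the event
\[
\{W^\top v'\ge a^2/8,\ \ U\le a^4\Lambda/(16n)\}
\]
has probability at least $\Lambda/(Kn)$ for large $n$. With probability at least
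$1-K\exp(-\Lambda/K)-K/n$, each of these events contains an observation, and
$|\Pn W-\E W|\le a^2/4$.

Suppose that this occurs. The point $\beta^*(0)$ is feasible for the linear
program. Consider a feasible point $\beta^*(0)+xv$, with $x>0$ and $|v|=1$, whose
objective value is at least as large. Then $(\Pn W)^\top v\ge0$, so the net point
$v'$ nearest to $v$ has been kept. The corresponding observation satisfies
\[
xa^2/16\le xW_i^\top v\le Y_i-W_i^\top\beta^*(0)\le U_i/a^2\le a^2\Lambda/(16n).
\]
Hence $x\le\Lambda/n$. So $\hat b_0$ exists and obeys the stated bound.

The bound on $\Pn Z$ is Chebyshev's inequality. For the last claim we use
Corollary 5.1 of \citet{CCK2014}. For a uniformly bounded class $\mathcal F$ of VC
type with $\sup_{\mathcal F}PF^2\le Kx$, $x\le1$, it gives
\[
\E\sup_{F\in\mathcal F}n^{1/2}|(\Pn-P)F|
\le K\big[\{x\log(2/x)\}^{1/2}+n^{-1/2}\log(2/x)\big].
\]
The coordinates of $Z\{I(Y\le W^\top b)-I(Y\le W^\top b')\}$ form a bounded class
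of VC type. Since $f$ is bounded, their second moments are at most $K|b-b'|$.

Let $G_0$ be the supremum of $n^{1/2}|(\Pn-P)F|$ over all $b,b'$. For $j\ge1$, let
$G_j$ be the supremum over $|b-b'|\le2^{-j}$. For $2^{-j}\ge n^{-1/2}$, the
inequality gives $\E G_j\le K\omega(2^{-j})(1+j)^{-3/2}$. The sum of
$G_j/\omega(2^{-j})$ over these $j$ therefore has expectation at most $K$. The
claim follows from Markov's inequality and $\omega(2x)\le2^{1/2}\omega(x)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:exp}}

\begin{proof}
Write $y=W^\top\beta(u)$ and $y^*=W^\top\beta^*(u)$. Then
\[
\rho(u)=\E\Big[Z\int_{y^*}^{y}\{f(x)-f(y^*)\}\,dx\Big].
\]
By monotonicity, $y$ lies within $\delta_\partial/a$ of $I_W$. The part of the
integral inside $I_W$ is at most $K|\delta(u)|^2$, because $f$ is Lipschitz there.
The part outside is at most $K\delta_\partial$. This proves (a).

In (b) we have $W^\top\beta'\ge a/2$. A change of variables gives the density
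$g_\beta$, the formula for $R'$, and the bound $|\rho'|\le K$. If
$\min(u,1-u)>2\delta_\partial/a^2$, then $y$ lies in the interior of $I_W$.
Differentiating the last display gives
\[
\rho'(u)=\E\Big(Z\big[\{f(y)-f(y^*)-f'(y^*)(y-y^*)\}W^\top\beta^{*\prime}(u)
+\{f(y)-f(y^*)\}W^\top\delta'(u)\big]\Big).
\]
The remaining bounds follow, since $f'$ is bounded on $I_W$, and so is $f''$ when
$m\ge3$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:alt}}

\begin{proof}
The map $u\mapsto W^\top\beta(u)$ is an increasing bijection from $[0,1]$ onto
$I_W$. Hence $Y=W^\top\beta(U_\beta)$, $\|g_\beta\|_{C^{m-1}}\le K$ and
$\|g_\beta-g\|_\infty\le K\|\delta\|_{C^1}$. By (C1), the eigenvalues of
$\Sigma_\beta$ are at least $a/2$. Since $R'=\E\{Z(g_\beta-g)\}$, we get
$\|\lambda\|_{C^{m-1}}\le K$ and $\|\lambda\|_\infty\le K\|\delta\|_{C^1}$. In
particular, $d\tilde P/dP$ is positive.

For every bounded measurable function $\varphi$,
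\[
\int Z\varphi(U_\beta)\,d\tilde P=\int_0^1\varphi\,(\mu+R'+\Sigma_\beta\lambda)\,du
=\mu\int_0^1\varphi\,du .
\]
The first coordinate shows that $\tilde P$ is a probability law under which
$U_\beta$ is uniform. The other coordinates give the rest of \eqref{eq:model}.

Under $\tilde P$, the vector $(W,Z,U_\beta)$ has density
$g_\beta(1+Z^\top\lambda)$ with respect to the product of the $P$-law of $(W,Z)$
and Lebesgue measure. This density is bounded in $C^{m-1}$, and it is uniformly
within $K\|\delta\|_{C^1}$ of $g$. Its integral over $u$ is therefore close to
one, and (C1)--(C3) hold with a smaller constant. By \eqref{eq:J},
\[
\tilde J(u)=\E\big[ZW^\top f(W^\top\beta(u))\{1+Z^\top\lambda(u)\}\big],
\]
which gives the bound on $\tilde J-J$. Finally,
$\chi^2(\tilde P,P)=\E[\{Z^\top\lambda(U_\beta)\}^2]=\int_0^1\lambda^\top\Sigma_\beta\lambda\,du$.
\end{proof}

\end{document}
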